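# Random projection removes the dimension from the cost of parametric importance sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gaussian integral $E$ of a nonnegative black-box function $\phi$ on $\mathbb R^n$, when samples from the zero-variance density are available. Suppose that importance sampling would succeed with $N$ draws from some unknown Gaussian density, or mixture of Gaussian densities. We prove that $E$ can then be estimated to relative error $\varepsilon$ with $PN/\varepsilon^2$ evaluations of $\phi$ and $P/\varepsilon^2$ samples, where $P$ does not depend on $n$. The factor $P$ is polynomial in $\log N$, in the number of components and in their Fisher information relative to the standard Gaussian. We assume no smoothness, convexity or low-dimensional structure, and the covariance matrices may differ from the identity in every direction. The order $N/\varepsilon^2$ is optimal, whereas learning a useful auxiliary density on $\mathbb R^n$ has a cost at least linear in $n$. The main tool moves samples of the zero-variance density into a prescribed random subspace, by means of a Markov chain that does not have to mix.

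## 1. Introduction

Importance sampling (IS) estimates an integral $E=\int\phi f$ by drawing from an auxiliary density, which is usually fitted in a parametric family. In high dimension the fit becomes the bottleneck. A Gaussian family may contain an excellent auxiliary density, but this density has $n(n+3)/2$ parameters, and the errors made on them accumulate in the likelihood ratio.

El Masri, Morio and Simatos [11] isolate this difficulty in the following framework. The density $f$ is standard Gaussian, $\phi$ is an arbitrary black box without gradient, and independent samples from the zero-variance density are provided. Their benchmark is IS with the optimal Gaussian parameters known exactly. They determine the directions in which it is best, for the Kullback–Leibler divergence, to estimate variances, and they come close to the benchmark in experiments up to $n=100$. The underlying question is whether such a benchmark can be met, for a general $\phi$, at a cost that does not grow with $n$.

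We show that it can, up to a factor that does not involve $n$. The result also covers Gaussian mixtures, and hence the multimodal situation raised at the end of [11]. No method that learns an auxiliary density on $\mathbb R^n$ can have this property. We therefore restrict the integral itself to random subspaces, and fit an auxiliary density inside each of them. The obstacle is that the given samples do not lie in these subspaces. The core of the paper is a procedure that moves them there.

Section 2 sets up the problem. Section 3 compares our approach with earlier work and states the algorithms and the main results, which are proved in Sections 4 and 5. Section 6 gives lower bounds, and Section 7 discusses the limits of the results.

## 2. Importance sampling

Let $f$ be the standard Gaussian density on $\mathbb R^n$, and let $\phi:\mathbb R^n\to[0,\infty)$ be a Borel function with $0<E=\int\phi f<\infty$. The zero-variance density is $g^*=hf$, where $h=\phi/E$. With $X_1,\dots,X_N$ drawn from an auxiliary density $g$, the IS estimator is
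$$\hat E_N=\frac1N\sum_{i=1}^N\frac{\phi(X_i)f(X_i)}{g(X_i)}. \tag{2.1}$$

A *method* may request independent samples from $g^*$ and evaluate $\phi$ at adaptively chosen points. We count samples and evaluations, not arithmetic operations.

The Gaussian density $g=g_{m,\Sigma}$, with mean $m$ and covariance matrix $\Sigma$, has relative Fisher information
$$\mathcal I(g)=\mathbb E_g\big|\nabla\log(g/f)\big|^2=|m|^2+\operatorname{tr}(\Sigma+\Sigma^{-1}-2I_n).$$
Eigenvalues equal to one do not contribute. For instance, in the linear test case of [11] the optimal Gaussian density has $\mathcal I\approx23$ for every $n$.

For $N,B\ge1$ and $\alpha\in(0,1]$, our only assumption is the following.

> **Condition $H(N,\alpha,B)$.** There is a Gaussian density $g$ such that $\mathcal I(g)\le B$ and $\mathbb P_{g^*}\big(g^*(X)\le Ng(X)\big)\ge\alpha$.

Quantiles of $g^*/g$ under $g^*$ govern the sample size of IS [8]. The condition says that $N$ draws from $g$ are enough to account for a fraction $\alpha$ of the integral. It says nothing about the remaining fraction, and it allows (2.1) to have infinite variance.

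Throughout, $\gamma$ is the standard Gaussian measure on the relevant space of vectors or matrices, and $\omega$ is the uniform probability measure on the unit sphere of $\mathbb R^k$. For a signed measure, $\|\cdot\|$ is the total variation norm. The letters $c,C$ denote positive universal constants.

## 3. Main result and positioning of the paper

### 3.1. Learned projections and random projections

Existing projection methods look for influential directions. They use the optimal mean [10], eigenvectors of the optimal covariance matrix [11], gradients [22], or gradient-free estimates of an active subspace [6]. Low-rank mixtures are considered in [17].

The available guarantees grow with the dimension. Beh, Shadmi and Simatos [4] also assume access to samples from $g^*$. For probabilities bounded away from zero, they show that a projection of rank $r$ can be learned with a sample size growing like $rn$. When the covariance matrix is estimated from weighted samples, superlinear growth can be necessary [3].

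Markov chain methods such as subset simulation [2] avoid parameter estimation. Guarantees for the chains that are insensitive to the dimension rest on regularity [14] or on convexity and a Lipschitz bound [12]. For convex sets containing the unit ball, the Gaussian measure can be computed with about $n^3$ evaluations [9]. None of these assumptions follows from Condition $H$. It allows $\phi$ to be the indicator of a very irregular set, with components between which a local chain essentially never moves.

We make no attempt to find influential directions. If $W$ is an $n\times k$ standard Gaussian matrix, then $Wa\sim f$ for each unit vector $a$. Hence
$$E_W=\int\phi(Wa)\,\omega(da)$$
has mean $E$. Klartag and Regev [16] used hypercontractivity to show that random sections nearly preserve the measure of subsets of the sphere, and Lemma 4.1 below is a Gaussian version of their idea. Random embeddings are also used in optimization, for functions of low intrinsic dimension [7].

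On such a section, the logarithm of any Gaussian likelihood ratio is a quadratic polynomial in $k$ variables. To fit it, however, one needs many samples from the density proportional to $\phi(Wa)$, all for the same $W$. Orthogonal projection of samples from $g^*$ does not provide them, because the projected points need not even lie in the support of $\phi$. Theorem 3.3 supplies these samples.

### 3.2. Main result of the paper

**Theorem 3.1.** *Let $N,B\ge1$, $\alpha\in(0,1]$ and $\varepsilon\in(0,1/2]$, and put*
$$\Lambda=\log(8BN/\alpha),\qquad P=CB^7\Lambda^{25}\alpha^{-27}.$$
*The estimator $\hat E$ of Section 3.4 uses at most $P/\varepsilon^2$ samples from $g^*$ and at most $PN/\varepsilon^2$ evaluations of $\phi$. For every $n$ and every $\phi$ satisfying $H(N,\alpha,B)$,*
$$\mathbb P\big(|\hat E/E-1|\le\varepsilon\big)\ge3/4 .$$

The method is given $N,\alpha,B$ and $\varepsilon$, but not $g$. For rare events, the condition holds whenever IS succeeds with some well-conditioned Gaussian mixture.

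**Corollary 3.2.** *Let $0\le\phi\le1$. Let $g$ be a mixture of $J$ Gaussian densities with arbitrary weights and means, and with covariance eigenvalues in $[1/\kappa,\kappa]$. If the estimator (2.1) satisfies $\mathbb P(\hat E_N\ge E/2)\ge1/2$, then*
$$H\Big(8JN,\ \frac1{8J},\ 16\kappa\log\frac{64J^2N}{E}\Big)$$
*holds. Consequently, without knowledge of $g$ and in any dimension, $E$ can be estimated to relative error $\varepsilon$ with $N\varepsilon^{-2}$ evaluations and $\varepsilon^{-2}$ samples, up to a factor polynomial in $J$, $\kappa$ and $\log(2N/E)$.*

Only upper bounds on $N$, $J$, $\kappa$ and $\log(1/E)$ are needed to run the method.

### 3.3. Moving the samples into a random subspace

Fix $\theta\in(0,1/2]$, $\delta\in(0,1]$ and an integer $K\ge3$. Put $\rho=\sqrt{1-\theta^2}$ and
$$\Lambda_0=\log\frac K{\theta\delta},\qquad t_0=\Big\lceil\frac{5\Lambda_0}{\theta^2}\Big\rceil,\qquad t=\Big\lceil\frac{t_0}\delta\Big\rceil,\qquad k=\Big\lceil\frac{t^3\Lambda_0^2}{\delta^2}\Big\rceil. \tag{3.1}$$

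Given a set $A\subset\mathbb R^n$, a *free step* from $x$ is the following move. Draw $y=\rho x+\theta Z$, and then up to $K$ trial points $\rho y+\theta Z'$, with independent standard Gaussian vectors $Z,Z'$. If a trial point falls in $A$, move to the first such point and call the step successful. Otherwise stay at $x$. This is a capped Ornstein–Uhlenbeck form of the alternating sampler of [18].

As in slice sampling [20], we take $A=\{\phi>v\}$ with $v$ uniform on $(0,\phi(x))$. Let $\pi(x)$ be the resulting probability of success, with $\pi(x)=0$ if $\phi(x)=0$.

Algorithm 1 performs such steps, but takes its Gaussian vectors from $W$. It keeps a list of orthonormal vectors of $\mathbb R^k$. A *fresh direction* is a uniform unit vector orthogonal to the current list.

> **Algorithm 1.** *Data:* an $n\times k$ matrix $W$ and a sample $X\sim g^*$. *Result:* a unit vector $a\in\mathbb R^k$, or failure.
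>
> 1. Draw $v$ uniformly in $(0,\phi(X))$ and let $A=\{\phi>v\}$. The state is a pair $(\eta,a)$, representing the point $x=\eta X+Wa$. Start from $(1,0)$.
> 2. Repeat the following step $t$ times.
>    - Draw a fresh direction $u$ and add it to the list.
>    - Draw up to $K$ independent fresh directions $u'$, stopping as soon as $\rho^2x+\rho\theta Wu+\theta Wu'\in A$.
>    - If this happens, add $u'$ to the list and replace the state by $(\rho^2\eta,\ \rho^2a+\rho\theta u+\theta u')$. Otherwise keep the state and add a new fresh direction to the list.
> 3. If fewer than $t_0$ steps were successful, fail. Otherwise replace the state by $(0,a/|a|)$.
> 4. Perform one more step. Return $a$ if it is successful, and fail otherwise.

The identity $\eta^2+|a|^2=1$ is preserved throughout. Let $p_W$ be the law of the returned vector given $W$. It is a measure of mass at most one, the missing mass being the probability of failure.

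**Theorem 3.3.** *Let $W$ be standard Gaussian and independent of $X$, and let*
$$\nu_W(da)=\pi(Wa)\,h(Wa)\,\omega(da).$$
*There is a universal constant $C_0\ge1$ such that, for every $n$ and every $\phi$,*
$$\mathbb E\,\|p_W-\nu_W\|\le C_0\delta .$$

Thus the part of $g^*$ from which a small step can be made is reproduced inside the section. No mixing property is involved, and the chain may stay forever in the mode where it starts. It is enough that the chain preserves its law and that each successful step multiplies the coefficient of the initial vector by $\rho^2$.

### 3.4. The estimator and the choice of parameters

We run Algorithm 1 with
$$\theta=\frac{c}{\Lambda\sqrt B},\qquad K=\Big\lceil\frac{4N}\alpha\Big\rceil,\qquad\delta=\frac{\alpha^2}{800C_0}, \tag{3.2}$$
and we put
$$M=\Big\lceil\frac{Ck^2}{\alpha^2}\Big\rceil,\qquad N'=\Big\lceil\frac{6400N}{\alpha^2}\Big\rceil,\qquad R=\Big\lceil\frac{50000}{\alpha^2\varepsilon^2}\Big\rceil. \tag{3.3}$$
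Here $c$ is sufficiently small and $C$ sufficiently large. For a polynomial $Q$ of degree at most two on $\mathbb R^k$, let
$$I(Q)=\int e^Q\,d\omega,\qquad S_Q=\{a:\phi(Wa)\le e^{Q(a)}\}.$$

> **Algorithm 2.** *Result:* a nonnegative number $w$.
>
> 1. Draw an $n\times k$ standard Gaussian matrix $W$.
> 2. Run Algorithm 1 independently $M$ times with this matrix, each time with a new sample from $g^*$.
> 3. Call $Q$ admissible if at least $\alpha M/10$ runs returned a point of $S_Q$. Choose, measurably, an admissible $\hat Q$ for which $I(\hat Q)$ is at most twice the infimum over admissible polynomials. If there is none, take $\hat Q=0$. Put $\hat r=e^{\hat Q}/I(\hat Q)$.
> 4. Draw $a_1,\dots,a_{N'}$ independently from $\hat r\,\omega$, and return
> $$w=\frac1{N'}\sum_{i=1}^{N'}\frac{\phi(Wa_i)}{\hat r(a_i)} .$$

We also use a *planted* version of Algorithm 2. Draw independently $X_0\sim g^*$, $a_1\sim\omega$ and a standard Gaussian matrix $W_0$, and set
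$$W=W_0+(X_0-W_0a_1)a_1^\top .$$
Then proceed with steps 2 to 4, except that this $a_1$ is kept and only $a_2,\dots,a_{N'}$ are drawn from $\hat r\,\omega$. Inserting an exact sample into a randomized estimator in this way is a known device [1, 13].

Let $w_1,\dots,w_R$ and $w'_1,\dots,w'_R$ be the outputs of independent ordinary and planted runs, respectively. We combine them by bridge sampling [5, 19]. The estimator $\hat E$ is the unique solution $z>0$ of
$$\sum_{i=1}^R\frac{w_i}{w_i+z}=\sum_{i=1}^R\frac z{w_i'+z}, \tag{3.4}$$
with $\hat E=0$ if all the $w_i$ vanish.

## 4. Proof of Theorem 3.3

We use three standard facts [15, Chapters 4 and 5]. Let $F=\sum_jF_j$ be the Hermite decomposition of $F\in L^2(\gamma)$. First, hypercontractivity states that
$$\sum_jz^j\|F_j\|_2^2\le\|F\|_{1+z}^2\qquad(0\le z\le1). \tag{4.1}$$
Second, a polynomial $F$ of degree at most two satisfies $\|F\|_p\le(p-1)\|F\|_2$ for $p\ge2$. Third, let $Z,Z'$ be jointly Gaussian standard vectors whose cross-covariance has operator norm $z$. Then $\mathbb E F_i(Z)F_j(Z')$ vanishes for $i\ne j$, and has absolute value at most $z^j\|F_j\|_2^2$ for $i=j$.

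**Lemma 4.1.** *Let $1\le q\le k$, $L\ge1$ and $F:\mathbb R^{n\times q}\to[0,e^L]$. Let $U$ be a uniform $k\times q$ matrix with orthonormal columns, independent of $W$. Then*
$$\mathbb E_W\big|\mathbb E_UF(WU)-\gamma(F)\big|\le CL\sqrt{q/k}\,\big(1+\gamma(F)\big).$$

*Proof.* We may assume that $L\sqrt{q/k}\le1$. Replace $F$ by $(1+F)/(1+\gamma(F))$, which has mean one and is bounded by $e^{2L}$. The right side of (4.1) is then at most $e^{4Lz}$. For $z\in[0,1]$, we apply (4.1) at $z'=\max(z,1/L)$ and obtain
$$\sum_{j\ge2}z^j\|F_j\|_2^2\le(z/z')^2e^{4Lz'}\le L^2z^2e^{4+4Lz}.$$

Let $U'$ be an independent copy of $U$. The variance of $\mathbb E_UF(WU)$ equals $\sum_{j\ge1}\mathbb E F_j(WU)F_j(WU')$. The term $j=1$ vanishes, by the symmetry $U'\mapsto-U'$. Given $U$ and $U'$, the cross-covariance of $WU$ and $WU'$ has norm $\zeta=\|U^\top U'\|_{\rm op}$. So the variance is at most $\mathbb E[L^2\zeta^2e^{4+4L\zeta}]$.

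For unit vectors $x,y\in\mathbb R^q$, we have $\mathbb P(|\langle Ux,U'y\rangle|>z)\le2e^{-kz^2/2}$. A union bound over two $1/4$-nets gives
$$\mathbb P(\zeta>2z)\le2\cdot9^{2q}e^{-kz^2/2}.$$
Thus $\zeta\sqrt{k/q}$ is sub-Gaussian with a universal constant, and the variance is at most $CL^2q/k$. $\square$

We now prove the theorem. The level $v$ has density $\gamma(\phi>v)/E$. Given $v$, the sample $X$ has law $\mu=\gamma(\cdot\mid A)$. We fix $v$, and write $\pi_A(x)$ for the success probability of a free step from $x$ with this set $A$. We shall show that the joint law of $(W,a)$, on the event that a vector is returned, is within $C\delta$ of
$$\frac{(\pi_A\mathbf 1_A)(Wa)}{\gamma(A)}\,\gamma(dW)\,\omega(da). \tag{4.2}$$
Averaging (4.2) over $v$ gives $\gamma(dW)\nu_W(da)$, so this suffices.

Put $A_y=\{z:\rho y+\theta z\in A\}$ and $b(y)=\gamma(A_y)$. For $b\in[0,1]$, put
$$\psi(b)=\sum_{i=0}^{K-1}(1-b)^i\le\min(K,1/b),\qquad s(b)=b\,\psi(b)=1-(1-b)^K .$$

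*First step: the free chain is stationary.* Let $X\sim\mu$ and $Y=\rho X+\theta Z$. A pair of standard Gaussian vectors with correlation $\rho$ is exchangeable. It follows that $Y$ has density $b/\gamma(A)$ with respect to $\gamma$. It also follows that, given $Y=y$, the vector $X$ has the law of $\rho y+\theta Z'$ conditioned to lie in $A$.

Given $Y=y$, the step succeeds with probability $s(b(y))$, independently of $X$. When it succeeds, the new point has this same conditional law. Therefore free steps preserve $\mu$, and the law of the new point on the event of success is $\pi_A\mu$.

*Second step: comparison with the free chain.* Consider the trials of one step of Algorithm 1, and let $y=\rho x+\theta Wu$. Suppose that, given the list, its image under $W$ and the earlier successes and failures, the restriction $W'$ of $W$ to the orthogonal complement of the list is standard Gaussian. This complement has dimension at least $k-2t-2\ge k/2$.

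Let $\hat b$ be the proportion of its unit vectors $u'$ for which $W'u'\in A_y$, and let $b=b(y)$. Lemma 4.1, applied to $K\mathbf 1_{A_y}$, gives
$$\psi(b)\,\mathbb E|\hat b-b|\le\frac{C\log K}{\sqrt k}\,\psi(b)\Big(b+\frac1K\Big)\le\frac{C\log K}{\sqrt k}. \tag{4.3}$$

On success, $(W',u')$ has density $\psi(\hat b)\mathbf 1_{A_y}(W'u')$ with respect to the product of the Gaussian and uniform measures. On failure, $W'$ has density $1-s(\hat b)$. Define an *ideal step* by replacing $\hat b$ by $b$ in these two densities. The total variation norm of the difference is
$$\mathbb E\big[\hat b\,|\psi(\hat b)-\psi(b)|+|s(\hat b)-s(b)|\big].$$
Since $s$ is increasing and concave with $s(0)=0$, we have $|s(\hat b)-s(b)|\le\psi(b)|\hat b-b|$. Moreover
$$\hat b\,|\psi(\hat b)-\psi(b)|\le|s(\hat b)-s(b)|+\psi(b)|\hat b-b| .$$
The norm is therefore at most three times the left side of (4.3).

An ideal step succeeds with probability $s(b)$. On success, $u'$ is uniform, $W'u'$ has law $\gamma(\cdot\mid A_y)$ independently of $u'$, and the rest of $W'$ is still standard Gaussian. On failure, all of $W'$ is still standard Gaussian. So the assumption on $W'$ holds again at the next step.

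We can therefore replace the $t+1$ steps by ideal ones, one after the other, at a total cost $Ct\log K/\sqrt k\le C\delta$. From now on we work with ideal steps.

When a vector is returned, the list forms a $k\times q$ matrix $U$ with $q=2t+2$. Put $\mathbf Z=WU$. The description above shows that:

- $U$ is uniform and independent of $X$, of $\mathbf Z$ and of the successes;
- $W$ is standard Gaussian on the orthogonal complement of the columns of $U$;
- the points $x_0=X,x_1,\dots,x_t$ form a free chain.

*Third step: removing the initial vector.* Let $\lambda$ be the law of $Wa$ on the event that a vector is returned. We prove that
$$\|\lambda-\pi_A\mu\|\le C\delta. \tag{4.4}$$
Let $\tau\in\{0,1\}^t$ record the successes of the first $t$ steps, and let $\mathcal T$ be the set of patterns with at least $t_0$ successes. Let $\bar s=\int\pi_A\,d\mu$.

If $\bar s\le\delta^2$, then $\mathbb P(\tau\in\mathcal T)\le t\bar s/t_0\le2\delta$. Both measures in (4.4) then have mass at most $2\delta$. We may thus assume $\bar s>\delta^2$. Applying (4.1) to $\mathbf 1_A$ with $z=\rho^2$, we get
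$$\delta^2<\bar s\le\frac{K\|b\|_2^2}{\gamma(A)}\le K\gamma(A)^{\frac2{1+\rho^2}-1}\le K\gamma(A)^{\theta^2/2}.$$
Hence $\log(1/\gamma(A))\le4\Lambda_0/\theta^2\le t$.

On any fixed pattern, each step contributes a factor at most $K$ to the density of the Gaussian vectors it uses. So $X$ and the first $2t$ columns of $\mathbf Z$ have, on that pattern, a joint density at most $(eK)^t$ with respect to $\gamma$.

Let $F:\mathbb R^n\to[-1,1]$ be measurable. Let $\Psi(x)$ be the expectation of $F$ at the end of a free step from $x$, a failure being counted as zero. Then $\Psi(x)=\mathbb E\chi(\rho x+\theta Z)$ for some function $|\chi|\le1$. Hence $\Psi$ is smooth and $|\nabla\Psi|\le1/\theta$.

For $\tau\in\mathcal T$ we can write
$$x_t=\cos\beta_\tau\,V_\tau+\sin\beta_\tau\,X,\qquad0<\beta_\tau\le2e^{-\theta^2t_0}.$$
Here $V_\tau$ is the point produced by step 3 of Algorithm 1. It is a combination of columns of $\mathbf Z$ whose coefficients form a unit vector depending only on $\tau$. By construction,
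$$\int F\,d\lambda=\mathbb E[\Psi(V_\tau);\ \tau\in\mathcal T].$$

We compare $\Psi(V_\tau)$ with $\Psi(x_t)$ by the rotation argument of Maurey and Pisier [21]. For a fixed $\tau\in\mathcal T$, let $\xi_\beta=\cos\beta\,V_\tau+\sin\beta\,X$ and
$$\Gamma_\tau=\frac\theta{\beta_\tau}\big(\Psi(\xi_{\beta_\tau})-\Psi(\xi_0)\big)=\frac1{\beta_\tau}\int_0^{\beta_\tau}\theta\,\nabla\Psi(\xi_\beta)\cdot\frac{d\xi_\beta}{d\beta}\,d\beta .$$
Under $\gamma$, the vectors $\xi_\beta$ and $d\xi_\beta/d\beta$ are independent and standard Gaussian. Jensen's inequality therefore gives $\int e^{|\Gamma_\tau|}d\gamma\le2\sqrt e$.

Set $\Gamma_\tau=0$ for $\tau\notin\mathcal T$, and return to the law of the chain. Summing the density bound over the patterns gives $\mathbb Ee^{|\Gamma_\tau|}\le1+2\sqrt e\,(2eK)^t$, and hence $\mathbb E|\Gamma_\tau|\le Ct\Lambda_0$. By (3.1),
$$\mathbb E\big[|\Psi(x_t)-\Psi(V_\tau)|;\ \tau\in\mathcal T\big]\le\frac{Ct\Lambda_0}\theta\,e^{-5\Lambda_0}\le\frac{C\Lambda_0^2}{\theta^3\delta}\,e^{-5\Lambda_0}\le C\delta. \tag{4.5}$$

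By the first step, $\mathbb E\Psi(x_t)=\int F\pi_A\,d\mu$. It remains to bound the contribution of the event $\tau\notin\mathcal T$.

Continue the free chain indefinitely. Call a time $i>t$ *isolated* if step $i$ succeeds and fewer than $t_0$ of the preceding $t$ steps do. A window of $t$ consecutive times contains at most $t_0$ isolated times, as one sees by considering the last of them. By stationarity, each time is isolated with probability at most $t_0/t\le\delta$. Hence
$$\big|\mathbb E[\Psi(x_t);\ \tau\notin\mathcal T]\big|\le\delta .$$
Together with (4.5), this proves (4.4).

*Fourth step: the other directions look Gaussian.* Fix $\tau\in\mathcal T$, and consider the event that the pattern is $\tau$ and the last step succeeds. On this event, $\mathbf Z$ has a density $H_\tau\le K^{t+1}$ with respect to $\gamma$, and $a=Uc_\tau$ for a deterministic unit vector $c_\tau\in\mathbb R^q$.

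On the same event, the densities of $(W,a)$ with respect to $\gamma\otimes\omega$, and of $Wa$ with respect to $\gamma$, are
$$\mathbb E_U[H_\tau(WU)\mid Uc_\tau=a]\qquad\text{and}\qquad h_\tau(x)=\mathbb E_\gamma[H_\tau(\mathbf Z)\mid\mathbf Zc_\tau=x].$$

Under $\gamma\otimes\omega$, fix $a$ and $x=Wa$. The restriction of $W$ to $a^\perp$ is then standard Gaussian. Given $Uc_\tau=a$, the matrix $U$ maps an orthonormal basis of $c_\tau^\perp$ to a uniform orthonormal family in $a^\perp$.

We can thus apply Lemma 4.1, with $q-1$ and $k-1$ in place of $q$ and $k$, to the function $2^tH_\tau$ with $\mathbf Zc_\tau=x$ held fixed. We may take $L\le Ct\Lambda_0$. The mean absolute difference between the first density above and $h_\tau(x)$ is then at most
$$Ct\Lambda_0\sqrt{t/k}\,\big(2^{-t}+h_\tau(x)\big)\le C\delta\big(2^{-t}+h_\tau(x)\big).$$

Now integrate over $x$ and $a$, and sum over the at most $2^t$ patterns. The law of $(W,a)$ is within $C\delta$ of $\sum_\tau h_\tau(Wa)\,\gamma(dW)\,\omega(da)$. Since $\sum_\tau h_\tau$ is the density of $\lambda$, (4.4) shows that this measure is within $C\delta$ of (4.2). $\square$

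## 5. Proofs of Theorem 3.1 and Corollary 3.2

Let $g=g_{m,\Sigma}$ be given by Condition $H(N,\alpha,B)$. Put $r=g/f$ and $G=\{h\le Nr\}$, so that $\int_Gg^*\ge\alpha$. We first show that a step can be made from a large part of $G$.

**Lemma 5.1.** *With the parameters (3.2), $\int_G\pi g^*\ge\alpha/2$.*

*Proof.* First let $X=m+\xi$ have density $g$. Let $Y=\rho X+\theta Z$ and $\Delta=\log r(Y)-\log r(X)$. With $T=\Sigma^{-1}-I_n$,
$$\log r(x)=\text{const}+m\cdot(x-m)-\tfrac12(x-m)^\top T(x-m).$$
The bound $\mathcal I(g)\le B$ gives
$$|m|,\ \|\Sigma^{1/2}T\|_F\le\sqrt B,\qquad\|\Sigma\|_{\rm op},\ \|\Sigma^{-1}\|_{\rm op}\le3B,\qquad\|T\|_F,\ \|I_n-\Sigma\|_F\le2B,$$
where $\|\cdot\|_F$ is the Frobenius norm. We also have $1-\rho\le\theta^2$ and $\theta\sqrt B\le1$. A direct computation gives
$$\begin{aligned}
\mathbb E\Delta&=-(1-\rho)|m|^2-\tfrac12\theta^2\operatorname{tr}(\Sigma+\Sigma^{-1}-2I_n)-\tfrac12(1-\rho)^2m^\top Tm,\\
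\nabla_Z\Delta&=\theta\big[m+(1-\rho)Tm-\rho T\xi-\theta TZ\big],\\
\Sigma^{1/2}\nabla_\xi\Delta&=\Sigma^{1/2}\big[-(1-\rho)m+\rho(1-\rho)Tm+\theta^2T\xi-\rho\theta TZ\big].
\end{aligned}$$
By the preceding bounds, each of these three quantities has $L^2$ norm at most $6\theta\sqrt B$. The Gaussian Poincaré inequality yields $\|\Delta\|_2\le C\theta\sqrt B$.

Since $\Delta$ is a polynomial of degree at most two and $\Lambda\ge2$, a small enough $c$ in (3.2) gives
$$\mathbb P(|\Delta|>1)\le\|\Delta\|_\Lambda^\Lambda\le(C\Lambda\theta\sqrt B)^\Lambda\le e^{-\Lambda}\le\frac\alpha{4N}.$$

Now let $X\sim g^*$, draw $v$ uniformly in $(0,\phi(X))$, and make a free step with intermediate point $Y$. Since $g^*\le Ng$ on $G$,
$$\mathbb P\big(X\in G,\ r(X)>e\,r(Y)\big)\le\alpha/4 .$$
If $X\in G$ and $r(X)\le e\,r(Y)$, then $v<\phi(X)\le eNE\,r(Y)$.

Write $b_v$ for the function $b$ associated with the set $\{\phi>v\}$. The pair $(Y,v)$ has density $b_v(y)/E$ with respect to $\gamma(dy)\,dv$. As $b(1-b)^K\le1/(eK)$ and $\int r\,d\gamma=1$,
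$$\mathbb P\big(v\le eNE\,r(Y),\ \text{failure}\big)=\frac1E\int\!\!\int_0^{eNEr(y)}b_v(y)\big(1-b_v(y)\big)^K\,dv\,\gamma(dy)\le\frac NK\le\frac\alpha4 .$$
Hence $\int_G(1-\pi)g^*\le\alpha/2$. $\square$

### 5.1. Proof of Theorem 3.1

*First step: an ordinary run captures part of the integral.* We prove that
$$\mathbb P(w\ge\alpha E/40)\ge\alpha/40. \tag{5.1}$$
The function $Q^*(a)=\log(NE\,r(Wa))$ is a polynomial of degree at most two, and $S_{Q^*}=\{a:Wa\in G\}$. By Theorem 3.3, $\mathbb E\|p_W-\nu_W\|\le\alpha^2/800$. By Lemma 5.1, $\mathbb E\,\nu_W(S_{Q^*})\ge\alpha/2$.

Thus $p_W(S_{Q^*})$ takes values in $[0,1]$ and has mean at least $2\alpha/5$. It is therefore at least $\alpha/5$ with probability at least $\alpha/5$. Moreover $\mathbb E\,I(Q^*)=NE$. Two applications of Markov's inequality show that, with probability at least $\alpha/10$,
$$p_W(S_{Q^*})\ge\frac\alpha5,\qquad\|p_W-\nu_W\|\le\frac\alpha{40},\qquad I(Q^*)\le\frac{20NE}\alpha. \tag{5.2}$$
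Fix such a matrix $W$.

The sets $S_Q=\{Q-\log\phi(W\cdot)\ge0\}$ form a class of Vapnik–Chervonenkis dimension $V\le(k+1)^2+1$. For such a class and $M$ independent observations, the expected maximal deviation between frequencies and probabilities is at most $C\sqrt{V/M}$ [23, Section 8.3]. We apply this to the $M$ runs of Algorithm 1, a failure being an observation that belongs to none of the sets. With probability at least $1/2$, every frequency is within $\alpha/40$ of $p_W(S_Q)$.

On this event $Q^*$ is admissible. Also, every admissible $Q$ satisfies
$$\nu_W(S_Q)\ge\frac\alpha{10}-\frac\alpha{40}-\frac\alpha{40}=\frac\alpha{20},$$
and hence, since $\pi\le1$,
$$I(Q)\ge\int_{S_Q}\phi(Wa)\,\omega(da)\ge\frac{\alpha E}{20}.$$
In particular, the infimum in step 3 of Algorithm 2 is positive. So $\hat Q$ is admissible, and $I(\hat Q)\le40NE/\alpha$.

The variables $\mathbf 1_{S_{\hat Q}}(a_i)\phi(Wa_i)/\hat r(a_i)$ take values in $[0,I(\hat Q)]$ and have a common mean $\mu_0\ge\alpha E/20$. By Chebyshev's inequality, their average is below $\mu_0/2$ with probability at most
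$$\frac{4I(\hat Q)}{N'\mu_0}\le\frac{3200N}{\alpha^2N'}\le\frac12 .$$
Since $w$ is at least this average, (5.1) follows.

*Second step: a planted run is a size-biased ordinary run.* In a planted run, $(W,a_1)$ has density $h(Wa_1)$ with respect to $\gamma\otimes\omega$. Steps 2 and 3 use only $W$ and independent randomness. The law of $(W,\hat Q,a_1,\dots,a_{N'})$ in a planted run therefore has density
$$\frac{\phi(Wa_1)}{E\,\hat r(a_1)}$$
with respect to its law in an ordinary run. In an ordinary run the $a_i$ are exchangeable, and $w$ is a symmetric function of them. Averaging over the index gives, for all measurable $F\ge0$,
$$\mathbb EF(w')=\mathbb E[wF(w)]/E. \tag{5.3}$$

*Third step: the bridge.* Let $o(z)=\mathbb E[w/(w+z)]$. By (5.3), $\mathbb E[z/(w'+z)]=(z/E)\,o(z)$.

Take $z=(1\pm\varepsilon)E$. By (5.1), $o(z)\ge\alpha^2/2500$. The left side of (3.4) minus the right side has mean $\mp\varepsilon R\,o(z)$. All the terms lie in $[0,1]$, so the variance of this difference is at most $\frac52R\,o(z)$. It therefore fails to have the sign of its mean with probability at most
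$$\frac5{2\varepsilon^2R\,o(z)}\le\frac18 .$$
The difference is decreasing in $z$. Hence its root lies between $(1-\varepsilon)E$ and $(1+\varepsilon)E$ with probability at least $3/4$.

*Fourth step: the cost.* From (3.1)–(3.3) we get $\Lambda_0\le C\Lambda$ and
$$t\le CB\Lambda^3\alpha^{-2},\qquad k\le CB^3\Lambda^{11}\alpha^{-10},\qquad M\le CB^6\Lambda^{22}\alpha^{-22}.$$
Each of the $2R$ runs uses at most $M+1$ samples and at most $M((t+1)K+1)+N'$ evaluations. This gives the stated bounds. $\square$

**Remark 5.2.** Identity (5.3) does not use Condition $H$, and $o(z)>0$ in all cases. Thus $\hat E\to E$ almost surely as $R\to\infty$, for every $\phi$. A wrong guess of $N$, $\alpha$ or $B$ affects the efficiency of the estimator but not its consistency.

### 5.2. Proof of Corollary 3.2

If $\hat E_N\ge E/2$, then the average of the $N$ numbers $\min\big((g^*/g)(X_i),N\big)$ is at least $1/2$. Markov's inequality therefore gives $\int\min(g^*,Ng)\ge1/4$.

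Let $g_1,\dots,g_J$ be the components of $g$. Since $\min(g^*,Ng)\le\sum_j\min(g^*,Ng_j)$, one of them satisfies $\int\min(g^*,Ng_j)\ge1/(4J)$. Let $G=\{g^*\le8JNg_j\}$. The complement of $G$ contributes at most $1/(8J)$ to this integral. Hence $\int_Gg^*\ge1/(8J)$.

It remains to bound $\mathcal I(g_j)$. As $\phi\le1$, we have $f\ge Eg^*$, and so
$$\int\sqrt{fg_j}\ge\int_G\min(f,g_j)\ge\frac E{64J^2N}.$$
Write $g_j=g_{m,\Sigma}$ and $z_i=(\lambda_i-1)^2/(4\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $\Sigma$. Then $1+z_i\le\kappa$, so that $\log(1+z_i)\ge z_i/\kappa$. Consequently
$$-\log\int\sqrt{fg_j}=\frac14m^\top(I_n+\Sigma)^{-1}m+\frac14\sum_i\log(1+z_i)\ge\frac{\mathcal I(g_j)}{16\kappa}.$$
The two displays give the required bound. $\square$

## 6. Lower bounds

The next result shows that Theorem 3.1 is optimal in $\varepsilon$, and optimal in $N$ up to logarithms. It also shows that some power of $B$ is needed, and that the theorem cannot be obtained by learning an auxiliary density on $\mathbb R^n$. We write $D$ for the Kullback–Leibler divergence.

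**Proposition 6.1.** *Let $\varepsilon\le1/4$. Say that a method succeeds if its relative error is at most $\varepsilon$ with probability at least $3/4$.*

1. *Let $N\ge8$. A method that succeeds for all $\phi$ satisfying $H(N,1,1)$ needs at least $cN/\varepsilon^2$ evaluations, whatever fixed number of samples it uses.*
2. *Let $B\ge4$. If a method using $q\ge1$ samples and $q$ evaluations succeeds in every dimension for all $\phi$ satisfying $H(1,1,B)$, then $q\ge cB/\varepsilon^2$.*
3. *Let $m\sim\mathcal N(0,\sigma I_n/n)$ and $\phi(x)=e^{m\cdot x}$, so that $g^*=g_{m,I_n}$. Any density $\hat g$ on $\mathbb R^n$ computed from $q\le n$ samples and $q$ evaluations satisfies*
$$\mathbb E\,D(g^*,\hat g)\ge\frac{n-q}2\log\Big(1+\frac\sigma{n+q\sigma}\Big).$$

For fixed $\sigma$ and $q=o(n)$, the last bound tends to $\sigma/2=\mathbb E\,D(g^*,f)$. By this criterion, the learned density is asymptotically no better than $f$. Theorem 3.1 applies to the same example with $N=\alpha=1$ and $B=\max(1,|m|^2)$, and $|m|^2$ concentrates around $\sigma$.

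*Proof.* For the first two statements, we build two priors under which $E$ concentrates around two values whose ratio exceeds $(1+\varepsilon)/(1-\varepsilon)$. A successful method distinguishes these priors. By Pinsker's inequality, the divergence between the two laws of its observations is then at least $1/2-o(1)$.

For the first statement, partition $\mathbb R^n$ into cells of equal Gaussian measure, and let their number tend to infinity. Let $\phi$ be the indicator of a set that contains each cell independently with probability $p$, where $p$ is either $p_0=2/N$ or $p_1=(1+4\varepsilon)p_0\le1/2$. Then $E\to p$ in probability. In particular $H(N,1,1)$ holds, with $g=f$, with probability tending to one.

Given the set, $M$ samples have density $\prod_i\phi(X_i)/E^M$ with respect to $f^{\otimes M}$. Up to $o(1)$ in total variation, we may therefore draw the samples from $f$, include their cells, and include each other cell independently with probability $p$. Each evaluation then reveals at most one new Bernoulli variable. It contributes at most $(p_1-p_0)^2/(p_1(1-p_1))\le64\varepsilon^2/N$ to the divergence, which proves the first statement.

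For the third statement, let $S$ be the sum of the samples. Given the samples, $m$ is Gaussian with mean $vS$ and covariance matrix $vI_n$, where $v=\sigma/(n+q\sigma)$. Each evaluation reveals one linear form in $m$. Given all the observations, $m$ is thus Gaussian with covariance matrix $v\Pi$, where $\Pi$ is an orthogonal projection of rank at least $n-q$. The conditional mean of $D(g_{m,I_n},\hat g)$ is minimized by the conditional mean of $g_{m,I_n}$. The minimum equals $\frac12\log\det(I_n+v\Pi)$, which gives the claim.

For the second statement, use the same model with $\sigma=B/2$ or $\sigma=B/2+6\varepsilon$, and let $n\to\infty$. Then $E\to e^{\sigma/2}$, and $|m|^2\le B$ with probability tending to one. The divergence between the two laws of the samples is $O(1/n)$.

Reveal $\sqrt n\,m\cdot S/|S|$ to the method for free. Given the samples, this variable is Gaussian, with mean tending to $\sigma\sqrt q$ and variance tending to $\sigma$. It contributes at most $Cq\varepsilon^2/B$ to the divergence. After orthogonalization against $S$ and the earlier evaluation points, each evaluation reveals at most one new $\mathcal N(0,v)$ variable, which contributes at most $C\varepsilon^2/B^2$. Hence $q\ge cB/\varepsilon^2$. $\square$

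## 7. Conclusion

In the framework of [11], the dimension is an obstacle to learning a good Gaussian auxiliary density, but not to estimating the integral at a comparable cost. If such a density exists, or a mixture of a few of them, then the numbers of samples and evaluations can be made independent of $n$, with no further assumption on $\phi$.

The result has three limitations. First, as in [11], the samples from $g^*$ are assumed to be given, and the cost of producing them is not counted. Second, the polynomial $P$ has a high degree, which we have not tried to optimize, and we claim no numerical advantage in dimensions such as $n=100$. Third, the fit in Algorithm 2 takes place in dimension $k$ and needs no further evaluation of $\phi$, but we do not give a polynomial-time procedure for it.

Two questions stand out. One is whether the polynomial dependence on $\kappa$ in Corollary 3.2 can be made logarithmic. The other is whether Algorithm 1 can be combined with a multilevel scheme, so that the samples are produced level by level instead of being given.

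## References

[1] C. Andrieu, A. Doucet and R. Holenstein, *Particle Markov chain Monte Carlo methods*, J. R. Stat. Soc. B, 72 (2010).

[2] S.-K. Au and J. L. Beck, *Estimation of small failure probabilities in high dimensions by subset simulation*, Probab. Eng. Mech., 16 (2001).

[3] J. Beh, J. Morio and F. Simatos, *Phase transition for conditional covariance matrices estimated by importance sampling, and implications for cross-entropy schemes in high dimension*, arXiv:2511.11351.

[4] J. Beh, Y. Shadmi and F. Simatos, *Insight from the Kullback–Leibler divergence into adaptive importance sampling schemes for rare event analysis in high dimension*, arXiv:2309.16828.

[5] C. H. Bennett, *Efficient estimation of free energy differences from Monte Carlo data*, J. Comput. Phys., 22 (1976).

[6] V. Breaz, M. Munoz Zuniga, O. Zahm and R. Wilkinson, *A new gradient-free active subspace estimation method with application to rare event probability estimation*, arXiv:2603.29724.

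[7] C. Cartis and A. Otemissov, *A dimensionality reduction technique for unconstrained global optimization of functions with low effective dimensionality*, arXiv:2003.09673.

[8] S. Chatterjee and P. Diaconis, *The sample size required in importance sampling*, Ann. Appl. Probab., 28 (2018).

[9] B. Cousins and S. Vempala, *Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume*, arXiv:1409.6011.

[10] M. El Masri, J. Morio and F. Simatos, *Improvement of the cross-entropy method in high dimension for failure probability estimation through a one-dimensional projection without gradient estimation*, arXiv:2012.11241.

[11] M. El Masri, J. Morio and F. Simatos, *Optimal projection to improve parametric importance sampling in high dimension*, arXiv:2107.06091.

[12] S. Gopi, Y. T. Lee and D. Liu, *Private convex optimization via exponential mechanism*, arXiv:2203.00263.

[13] R. B. Grosse, Z. Ghahramani and R. P. Adams, *Sandwiching the marginal likelihood using bidirectional Monte Carlo*, arXiv:1511.02543.

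[14] M. Hairer, A. M. Stuart and S. J. Vollmer, *Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions*, Ann. Appl. Probab., 24 (2014).

[15] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[16] B. Klartag and O. Regev, *Quantum one-way communication is exponentially stronger than classical communication*, arXiv:1009.3640.

[17] L. A. Kruse, M. R. Schlichting and M. J. Kochenderfer, *Scalable importance sampling in high dimensions with low-rank mixture proposals*, arXiv:2505.13335.

[18] Y. T. Lee, R. Shen and K. Tian, *Structured logconcave sampling with a restricted Gaussian oracle*, Conference on Learning Theory, 2021.

[19] X.-L. Meng and W. H. Wong, *Simulating ratios of normalizing constants via a simple identity: a theoretical exploration*, Statist. Sinica, 6 (1996).

[20] R. M. Neal, *Slice sampling*, Ann. Statist., 31 (2003).

[21] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, in Probability and Analysis, Lecture Notes in Math. 1206, Springer, 1986.

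[22] F. Uribe, I. Papaioannou, Y. M. Marzouk and D. Straub, *Cross-entropy-based importance sampling with failure-informed dimension reduction for rare event simulation*, arXiv:2006.05496.

[23] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
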